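# Density Convolution for High-Dimensional Classification With Noisy Features: Optimal Rates and Sharp Noise Thresholds

Claude

*Autonomous unpublished manuscript*

***Abstract*— The density-convoluted support vector machine (DCSVM) smooths the hinge loss to speed up computation, and on clean data it converges at the same rate as the SVM. We show that when the features carry Gaussian measurement error, density convolution determines what can be estimated. Let $\varepsilon=s\log p/n$, let $\tau$ bound the variance of the error in the linear score, and let the feature distribution be unknown and sub-exponential. For the Gaussian-kernel DCSVM with bandwidth $h$, the minimax rate is $\sqrt\varepsilon$ if $\tau<h^2$ and $\varepsilon^{h^2/(2\tau)+o(1)}$ if $\tau>h^2$. For the SVM it is at best logarithmic. A convoluted hinge loss also yields a one-pass, polynomial-time estimator for sparse logistic regression that attains the optimal rate $\sqrt\varepsilon$ at every noise level. For probit regression there is a sharp threshold: the rate $\sqrt\varepsilon$ is attainable if $\tau<\sqrt2$, and every estimator is polynomially slower if $\tau>\sqrt2$, even in fixed dimension.**

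***Index Terms*— Classification, DCSVM, measurement error, minimax rate, probit regression, ultra-high dimension.**

## I. Introduction

Features in genomics and epidemiology are often measured with error, and features released under privacy constraints have noise added on purpose. A classifier fitted to such data has biased coefficients, however large the sample. The standard model has i.i.d. pairs $(y_i,\mathbf x_i)\in\{-1,1\}\times\mathbb R^p$, of which one observes only $y_i$ and

$$\mathbf w_i=\mathbf x_i+\boldsymbol\xi_i,\qquad \boldsymbol\xi_i\sim\mathrm N(\mathbf 0,\boldsymbol\Gamma).\tag{I.1}$$

The errors are independent of each other and of the clean data, and $\boldsymbol\Gamma$ is known. We wish to estimate an $s$-sparse coefficient vector $\boldsymbol\beta^*$ defined by the clean pair, without modeling the distribution of $\mathbf x$.

Wang, Zhou, Gu and Zou [26] introduced the DCSVM, which replaces the empirical distribution of the margins by a kernel density estimate. On clean data they obtained the rate $\sqrt{s\log p/n}$ already known for the $\ell_1$-norm SVM [19], at a much lower computational cost. Smoothing has since been used for inference [28] and distributed learning [7]. This leaves a basic question: does density convolution ever change what can be estimated?

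Under (I.1) it does. Measurement error convolves the distribution of the margin with a Gaussian density, which is the operation that the DCSVM performs deliberately. The error can therefore be counted as part of the bandwidth. With $\varepsilon=s\log p/n$ and $\boldsymbol\beta^{*\mathrm T}\boldsymbol\Gamma\boldsymbol\beta^*\le\tau$, this idea and its converse give the following results.

| Target $\boldsymbol\beta^*$ | Noise level | Minimax $\ell_2$ error |
|---|---|---|
| SVM | $\tau>0$ | at least $(\log(1/\varepsilon))^{-1/2}$ |
| DCSVM, Gaussian kernel | $\tau<h^2$ | $\sqrt\varepsilon$ |
| DCSVM, Gaussian kernel | $\tau>h^2$ | $\varepsilon^{h^2/(2\tau)+o(1)}$ |
| DCSVM, band-limited kernel | any $\tau$ | $\sqrt\varepsilon$ |
| Logistic model | any $\tau$ | $\sqrt\varepsilon$ |
| Probit model | $\tau<\sqrt2$ | $\sqrt\varepsilon$ |
| Probit model | $\tau>\sqrt2$ | at least $\varepsilon^\gamma$ for some $\gamma<1/2$ |

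High-dimensional theory for (I.1) is available for linear regression [1], [11], [16] and Poisson regression [15]. See also [29] for recent minimax results on prediction. For binary responses the problem goes back to [6]. In fixed dimension, root-$n$ estimators for the logistic model come from conditional scores [24] or weighted corrected scores [14]. A penalized conditional score was proposed in [22], but conditional score equations can have several roots. We know of no earlier polynomial-time method with the optimal high-dimensional rate for a general feature distribution.

For the probit function, the classical unbiased correction requires $\tau<1$ [4], [23]. Tsiatis and Ma [25] gave a general recipe for root-$n$ estimators, based on solving an integral equation. Our lower bound shows that no recipe can give a uniform root-$n$ rate for the probit model beyond $\tau=\sqrt2$. To our knowledge neither side of this threshold was known. The closest analogue is Chamberlain's theorem [10], which singles out the logistic link in panel data.

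Several ingredients are borrowed. Corrected scores are due to [18] and [23]. Smoothed losses were combined with noisy features in [9], using repeated measurements, and in [27] for quantile regression. Inverse Gaussian convolution is used for private learning in [12]. Fourier truncation and the associated fixed-dimensional rates appear in [2], [3], [5], and robust gradient estimation appears in [21]. Our probit lower bound combines a duality argument in the spirit of [20] with a quantitative version of the argument behind Hardy's uncertainty principle [13].

## II. Density Convolution With Noisy Features

### A. Notation and Definitions

The first coordinate of $\mathbf x$ equals one, so $\boldsymbol\beta$ includes the intercept. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\psi_1}$ for the sub-exponential norm, and $v_-=\max(-v,0)$. The variable $Z$ is standard normal, with density $\varphi$ and distribution function $\Phi$. The density of $\mathrm N(0,t)$ is $\varphi_t$, and Gaussian convolution is written

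$$W_ta(v)=\mathbb E\,a(v+\sqrt t\,Z).$$

Throughout, $s\ge3$, $p\ge s^2$, and $\varepsilon=s\log p/n$ is sufficiently small. The positive constants $c,C$ may change from line to line. They, and the required smallness of $\varepsilon$, depend on the fixed parameters in each statement but not on $n,p,s$.

### B. Correcting a Convoluted Loss

Let $L(v)=(1-v)_+$ and let $K$ be a symmetric density with characteristic function $\hat K$. The DCSVM loss is $L_h=L*K_h$, where $K_h=h^{-1}K(\cdot/h)$. We set $L_0=L$.

For any convex margin loss $\ell$, call $\omega=-\ell'$ its *weight*. The clean risk $\mathcal R(\boldsymbol\beta)=\mathbb E\,\ell(y\mathbf x^{\mathrm T}\boldsymbol\beta)$ has gradient $-\mathbb E[\omega(y\mathbf x^{\mathrm T}\boldsymbol\beta)y\mathbf x]$. Given bounded Lipschitz functions $a_t$ for $0\le t\le\tau$, define

$$\boldsymbol\psi(\boldsymbol\beta)=-a_t(y\mathbf w^{\mathrm T}\boldsymbol\beta)\,y\mathbf w+a_t'(y\mathbf w^{\mathrm T}\boldsymbol\beta)\,\boldsymbol\Gamma\boldsymbol\beta,\qquad t=\boldsymbol\beta^{\mathrm T}\boldsymbol\Gamma\boldsymbol\beta.\tag{II.1}$$

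*Lemma 1:* $\mathbb E[\boldsymbol\psi(\boldsymbol\beta)\mid y,\mathbf x]=-(W_ta_t)(y\mathbf x^{\mathrm T}\boldsymbol\beta)\,y\mathbf x$.

So if $W_ta_t=\omega$ for all $t\le\tau$, noisy data give an unbiased gradient of one fixed convex risk.

### C. Three Families of Corrections

*a) DCSVM:* By Fourier inversion, the weight of $L_h$ is

$$\omega(v)=\frac12+\frac1\pi\int_0^\infty\frac{\sin(u(1-v))}{u}\hat K(hu)\,\mathrm du.$$

For a cutoff $\Omega\ge1$ we take

$$a_t(v)=\frac12+\frac1\pi\int_0^\Omega\frac{\sin(u(1-v))}{u}\hat K(hu)\,\mathrm e^{tu^2/2}\,\mathrm du.\tag{II.2}$$

*b) Logistic model:* Suppose that

$$\mathrm P(y=1\mid\mathbf x)=G(\mathbf x^{\mathrm T}\boldsymbol\beta^*),\qquad G(-v)=1-G(v).\tag{II.3}$$

Conditioning on $\mathbf x$ shows that $\nabla\mathcal R(\boldsymbol\beta^*)=\mathbf 0$ whenever $G\omega$ is even. For $G(v)=1/(1+\mathrm e^{-v})$ we take

$$\omega(v)=\mathbb E\,G\big(-v-\tfrac\tau2-\sqrt\tau Z\big),\qquad a_t(v)=\mathbb E\,G\big(-v-\tfrac\tau2-\sqrt{\tau-t}\,Z\big).\tag{II.4}$$

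This is the hinge loss convolved with a shifted logistic density and then with a Gaussian density. The shift $\tau/2$ keeps $G\omega$ even, so the bandwidth can be made as large as needed without moving the minimizer. The same identity underlies the conditional score [24] and the penalty method of [8]. Here the total variance is held at $\tau$ for every $\boldsymbol\beta$, which preserves convexity.

*c) Probit model:* For $G=\Phi$ and $0\le\alpha<1$, we take

$$\omega(v)=\Phi(-v)\,\mathrm e^{\alpha v^2/2}.\tag{II.5}$$

At $\alpha=0$ this is a translate of the Gaussian DCSVM weight with $h=1$. If $1+\alpha t-t>0$, completing the square shows that $\omega=W_t\bar a_t$, where

$$\bar a_t(v)=\frac{1}{\sqrt{1+\alpha t}}\exp\Big\{\frac{\alpha v^2}{2(1+\alpha t)}\Big\}\,\Phi\Big(\frac{-v}{\sqrt{(1+\alpha t)(1+\alpha t-t)}}\Big).\tag{II.6}$$

We use $a_t=\min(\bar a_t,B)$, with $B$ specified in Appendix C.

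## III. Theoretical Studies

Fix $M$ and $\tau>0$.

*Assumption 1:* $\|\mathbf u^{\mathrm T}\mathbf x\|_{\psi_1}\le M$ for every unit vector $\mathbf u$, $\lambda_{\min}(\mathbb E\,\mathbf x\mathbf x^{\mathrm T})\ge1/M$, and $\|\boldsymbol\Gamma\|\le M$.

*Assumption 2:* The target $\boldsymbol\beta^*$ has at most $s$ nonzero entries and lies in

$$\mathcal C=\{\boldsymbol\beta:\|\boldsymbol\beta\|\le M,\ \boldsymbol\beta^{\mathrm T}\boldsymbol\Gamma\boldsymbol\beta\le\tau\}.$$

Every upper bound below holds under these assumptions with probability at least $1-2/p$, for an estimator computed as in Section IV.

For lower bounds we take $\boldsymbol\Gamma=\mathrm{diag}(0,1,\dots,1)$ and a sufficiently large constant $M$. The minimax error $\mathfrak M$ is the infimum of all $r$ for which some estimator satisfies $\mathrm P(\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|>r)\le1/4$ for every distribution in the model that obeys both assumptions.

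*Theorem 1:* Let $K$ be symmetric, continuous and positive, with a finite first moment and integrable $\hat K$. Let $h>0$ and let $\boldsymbol\beta^*$ minimize $\mathbb E L_h(y\mathbf x^{\mathrm T}\boldsymbol\beta)$. For every $\Omega\in[1,\infty]$ that makes the right side finite,

$$\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|\le C\sqrt\varepsilon\Big(1+\int_0^\Omega|\hat K(hu)|\,\mathrm e^{\tau u^2/2}\,\mathrm du\Big)+C\int_\Omega^\infty|\hat K(hu)|\,\mathrm du,$$

where $C$ does not depend on $\Omega$. For the Gaussian kernel, a suitable $\Omega$ gives

$$\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|\le C\begin{cases}\sqrt\varepsilon,&\tau<h^2,\\ \sqrt{\varepsilon\log(1/\varepsilon)},&\tau=h^2,\\ \varepsilon^{h^2/(2\tau)},&\tau>h^2.\end{cases}$$

If $\hat K$ has compact support, the bound is $C\sqrt\varepsilon$ for every $\tau$. An example is $K(u)\propto u^{-4}\{\sin^4u+\sin^4(\sqrt2u)\}$. With such a kernel the clean-data rate of [26] survives any fixed amount of noise.

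*Theorem 2:*

(a) In the setting of Theorem 1, $\mathfrak M\ge c\sqrt\varepsilon$.

(b) For the Gaussian kernel with $\tau>h^2$, and every $\eta>0$, $\mathfrak M\ge c_\eta\,\varepsilon^{h^2/(2\tau)+\eta}$.

(c) For the SVM, $\mathfrak M\ge c\,(\log(1/\varepsilon))^{-1/2}$. This holds even over distributions whose hinge risk has Hessian eigenvalues in $[1/M,M]$ within distance $1/M$ of $\boldsymbol\beta^*$.

Theorems 1 and 2 compare each method with its own population coefficient, as in [19] and [26]. In the next results $\boldsymbol\beta^*$ determines the Bayes rule and the class probabilities.

*Theorem 3:* In the logistic model, for every $\tau>0$, we have $\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|\le C\sqrt\varepsilon$ and $\mathfrak M\ge c\sqrt\varepsilon$. The estimator does not use $s$.

*Theorem 4:* Consider the probit model.

(a) If $0<\gamma\le1/2$ and $\gamma<1/\tau^2$, then $\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|\le C\varepsilon^\gamma$. In particular, for $\tau<\sqrt2$,

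$$c\sqrt\varepsilon\le\mathfrak M\le C\sqrt\varepsilon.$$

(b) If $\tau>\sqrt2$, there is $\gamma=\gamma(\tau)<1/2$ such that $\mathfrak M\ge c\,\varepsilon^\gamma$.

The constant $\sqrt2$ comes from two competing requirements on (II.6). Deconvolution needs $\alpha>1-1/\tau$, while finite variance needs $\alpha<1/(2+\tau)$. These are compatible exactly when $\tau^2<2$. Part (b) shows that no other construction passes this limit. Taking $s=3$ and $p=9$ gives the same threshold for root-$n$ estimation in fixed dimension.

Finally, Gaussian convolution is unavoidable. Call a link $G$ in (II.3) *regular* if it is twice continuously differentiable with values in $(0,1)$, the function $m=G'/G$ has a bounded derivative, and $\sup_vG(v)\mathrm e^{cm(v)^2}<\infty$ for some $c>0$. The logistic, probit and Cauchy links are regular.

*Theorem 5:* If a regular link is not the restriction of a meromorphic function on $\mathbb C$, then $\mathfrak M/\sqrt\varepsilon\to\infty$ as $\varepsilon\to0$, for every $\tau>0$.

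The proof shows that the rate $\sqrt\varepsilon$ forces $G$ to be a ratio of two Gaussian convolutions. The theorem applies to the Cauchy link, because its derivative has simple poles and the derivative of a meromorphic function cannot.

## IV. Computation

The algorithm uses quadratic majorization with an $\ell_1$ penalty, as in [26], but estimates each gradient from fresh observations.

Let $\mathcal D\subset\mathcal C$ be a closed convex set containing $\boldsymbol\beta^*$. Suppose there are numbers $\Lambda\ge2\mu>0$, $V\ge1$ and $b_n\ge0$ such that, for every $\boldsymbol\beta\in\mathcal D$,

$$\|\mathbb E\boldsymbol\psi(\boldsymbol\beta)-\mathbf H_{\boldsymbol\beta}(\boldsymbol\beta-\boldsymbol\beta^*)\|\le b_n,\qquad\max_l\mathbb E\,\psi_l(\boldsymbol\beta)^2\le V^2,\tag{IV.1}$$

where $\mathbf H_{\boldsymbol\beta}$ is symmetric with eigenvalues in $[\mu,\Lambda]$.

Put $q=1-\mu/\Lambda$, and let $N$ be the least integer with $q^N\le\sqrt{\log p/n}$. Start anywhere in $\mathcal D$. For $j=N,N-1,\dots,1$, do the following.

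1. Take $n_j=\lfloor(1-q)q^{j-1}n\rfloor$ unused observations. Form $J_j=\lceil8(j+2\log p)\rceil$ disjoint blocks of size $m_j=\lfloor n_j/J_j\rfloor$.
2. Average $\boldsymbol\psi(\boldsymbol\beta)$ within each block. Let $\hat{\mathbf g}$ be the coordinatewise median of these averages.
3. With $\lambda_j=2V/\sqrt{m_j}$, replace $\boldsymbol\beta$ by

$$\operatorname*{argmin}_{\boldsymbol\beta'\in\mathcal D}\ \hat{\mathbf g}^{\mathrm T}\boldsymbol\beta'+\frac\Lambda2\|\boldsymbol\beta'-\boldsymbol\beta\|^2+\lambda_j\|\boldsymbol\beta'\|_1.\tag{IV.2}$$

*Lemma 2:* Under (IV.1), with probability at least $1-1/p$, the output satisfies $\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|\le C(V\sqrt\varepsilon+b_n)$. The constant $C$ depends only on $\mu,\Lambda,M$.

Each observation is used at most once, and there are $O(\log n)$ strongly convex subproblems. Without the constraint, (IV.2) is soft-thresholding. We use $\mathcal D=\mathcal C$ for Theorems 1 and 3. For Theorem 4 we run the algorithm on each half of the sample, restricting the second run to a ball around the first output.

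## V. Discussion

With noisy features, the choice of kernel and bandwidth decides whether the DCSVM can be estimated at a parametric or a slower polynomial rate, while the SVM admits at best a logarithmic rate. The same convolution gives optimal estimators for sparse logistic regression at all noise levels, and for probit regression below its exact threshold.

The exact probit exponent above $\sqrt2$ remains undetermined. At $\tau=\sqrt2$ we obtain only $\varepsilon^{1/2-o(1)}$. Our constants deteriorate as $\tau$ and $M$ grow, and we have not studied numerical performance. Unknown $\boldsymbol\Gamma$ and non-Gaussian errors are natural next cases.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* Given $(y,\mathbf x)$, the vector $y\boldsymbol\xi$ is $\mathrm N(\mathbf 0,\boldsymbol\Gamma)$. Gaussian integration by parts gives

$$\mathbb E[a_t(y\mathbf w^{\mathrm T}\boldsymbol\beta)\,y\boldsymbol\xi\mid y,\mathbf x]=\boldsymbol\Gamma\boldsymbol\beta\;\mathbb E[a_t'(y\mathbf w^{\mathrm T}\boldsymbol\beta)\mid y,\mathbf x].$$

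This cancels the second term of (II.1), and what remains is the stated expression. □

*Proof of Lemma 2:* We have $\sum_jn_j\le n$. Also $n_j\ge(1-q)\sqrt{n\log p}-1$ and $J_j\le C\{\log p+\log(n/\log p)\}$. Hence $n_j\ge J_j$ for small $\varepsilon$, and

$$\lambda_j\sqrt s\le CV\sqrt{j\varepsilon}\,q^{-j/2}.$$

Condition on the steps before step $j$. By Chebyshev's inequality, a coordinate of a block average is within $\lambda_j$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median fails this bound with probability at most $\mathrm e^{-J_j/8}\le\mathrm e^{-j}p^{-2}$. So with probability at least $1-1/p$, every step has $\|\hat{\mathbf g}-\mathbb E\boldsymbol\psi(\boldsymbol\beta)\|_\infty\le\lambda_j$.

Let $\boldsymbol\beta^+$ solve (IV.2), and put $\mathbf d=\boldsymbol\beta-\boldsymbol\beta^*$ and $\mathbf d^+=\boldsymbol\beta^+-\boldsymbol\beta^*$. The optimality condition, tested at $\boldsymbol\beta^*$, gives

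$$\begin{aligned}\Lambda\|\mathbf d^+\|^2&\le(\Lambda\mathbf d-\hat{\mathbf g})^{\mathrm T}\mathbf d^++\lambda_j(\|\boldsymbol\beta^*\|_1-\|\boldsymbol\beta^+\|_1)\\&\le(\Lambda q\|\mathbf d\|+b_n)\|\mathbf d^+\|+\lambda_j(\|\mathbf d^+\|_1+\|\boldsymbol\beta^*\|_1-\|\boldsymbol\beta^+\|_1)\\&\le(\Lambda q\|\mathbf d\|+b_n+2\lambda_j\sqrt s)\,\|\mathbf d^+\|.\end{aligned}$$

The second line uses $\|\Lambda\mathbf I-\mathbf H_{\boldsymbol\beta}\|\le\Lambda q$, and the third uses sparsity. Iterating,

$$\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|\le2Mq^N+\Lambda^{-1}\sum_{j=1}^Nq^{j-1}(b_n+2\lambda_j\sqrt s)\le C(V\sqrt\varepsilon+b_n).\qquad\square$$

### B. Proofs of Theorem 1 and the Upper Bound in Theorem 3

By Assumption 1 and the Cauchy–Schwarz inequality, there is $R_0=R_0(M)$ such that

$$\mathbb E\big[(\mathbf u^{\mathrm T}\mathbf x)^2\,I\{|\mathbf x^{\mathrm T}\boldsymbol\beta|\le R_0,\ |\mathbf x^{\mathrm T}\boldsymbol\beta'|\le R_0\}\big]\ge\frac1{2M}\tag{A.2.1}$$

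for all unit $\mathbf u$ and all $\boldsymbol\beta,\boldsymbol\beta'$ of norm at most $M$.

Suppose $-\omega'$ is continuous, positive and bounded. By (A.2.1), the eigenvalues of $\nabla^2\mathcal R$ lie between two positive constants on the ball of radius $M$. If $\nabla\mathcal R(\boldsymbol\beta^*)=\mathbf 0$, then $\nabla\mathcal R(\boldsymbol\beta)=\mathbf H_{\boldsymbol\beta}(\boldsymbol\beta-\boldsymbol\beta^*)$, where $\mathbf H_{\boldsymbol\beta}$ is the average Hessian along the segment. Lemma 1 then gives (IV.1) on $\mathcal C$, with

$$b_n=C\sup_{t\le\tau}\|W_ta_t-\omega\|_\infty,\qquad V=C\sup_{t\le\tau}(1+\|a_t\|_\infty+\|a_t'\|_\infty).\tag{A.2.2}$$

*Proof of Theorem 1:* Here $-\omega'(v)=K_h(1-v)$ has the required properties. The operator $W_t$ multiplies $\sin(u(1-v))$ by $\mathrm e^{-tu^2/2}$. Thus (II.2) satisfies

$$\|W_ta_t-\omega\|_\infty\le\int_\Omega^\infty|\hat K(hu)|\,\mathrm du.$$

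Both $a_t'$ and the part of (II.2) over $[1,\Omega]$ are bounded by $\int_0^\Omega|\hat K(hu)|\mathrm e^{\tau u^2/2}\mathrm du$. The part over $[0,1]$ is bounded by $C$, because $\hat K(hu)\mathrm e^{tu^2/2}=1+O(u)$ and the sine integral is bounded. Lemma 2 gives the first claim.

For the Gaussian kernel, $\hat K(hu)=\mathrm e^{-h^2u^2/2}$. Take $\Omega=\infty$ if $\tau<h^2$, and $\Omega^2=\tau^{-1}\log(1/\varepsilon)$ otherwise. □

*Upper bound in Theorem 3:* The density $\nu$ of $\mathrm N(\tau/2,\tau)$ satisfies $\nu(-r)=\mathrm e^{-r}\nu(r)$, and $G(r)=\mathrm e^rG(-r)$. Therefore

$$\omega(-v)=\int G(v+r)\,\nu(-r)\,\mathrm dr=\mathrm e^v\int G(-v-r)\,\nu(r)\,\mathrm dr=\mathrm e^v\omega(v).$$

So $G\omega$ is even and $\nabla\mathcal R(\boldsymbol\beta^*)=\mathbf 0$. The function $-\omega'$ is continuous, positive and bounded. Moreover $W_ta_t=\omega$ and $|a_t|,|a_t'|\le1$. Apply Lemma 2 with $b_n=0$ and $V=C$. □

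### C. Proof of the Upper Bound in Theorem 4

*a) Pilot estimate:* The weight $\Phi(-v)$ makes $G\omega$ even. Apply the proof of Theorem 1 to half of the sample, with the Gaussian kernel, $h=1$, and $-v$ in place of $1-v$. With probability at least $1-1/p$, this gives $\tilde{\boldsymbol\beta}$ with $\|\tilde{\boldsymbol\beta}-\boldsymbol\beta^*\|\le\varepsilon^{\gamma_0}$, for some $\gamma_0=\gamma_0(\tau)>0$.

Condition on such a pilot, and let $\mathcal D=\{\boldsymbol\beta\in\mathcal C:\|\boldsymbol\beta-\tilde{\boldsymbol\beta}\|\le\varepsilon^{\gamma_0}\}$. For $\boldsymbol\beta\in\mathcal D$ write $g=\mathbf x^{\mathrm T}\boldsymbol\beta^*$ and $g'=\mathbf x^{\mathrm T}\boldsymbol\beta$. Then

$$\mathrm P(|g-g'|>1)\le2\exp\{-\varepsilon^{-\gamma_0}/(2M)\},\tag{A.3.1}$$

which is smaller than any fixed power of $\varepsilon$. We verify (IV.1) on $\mathcal D$.

*b) Parameters:* Put $k=1/(1-\gamma)\in(1,2]$ and $B=\varepsilon^{-1/k}$. The condition $\gamma<1/\tau^2$ says that $k(\tau^2-1)<\tau^2$. We can therefore choose $\alpha\in(0,1)$ slightly above $(1-1/\tau)_+$, and $k'>k$, so that

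$$k'\alpha(1+\tau)<1+\alpha\tau.\tag{A.3.2}$$

The quantity $1+\alpha t-t$ lies in $[c,1]$ for $t\le\tau$. The inequalities $u_+<\varphi(u)/\Phi(-u)\le1+|u|$ then show that $\bar a_t$ is decreasing and $|\bar a_t'(v)|\le C(1+|v|)\bar a_t(v)$. In particular,

$$\bar a_t(v)^{k'}\le\mathrm e^{\kappa v_-^2/2},\qquad\kappa=\frac{k'\alpha}{1+\alpha t}.$$

By (A.3.2), $\kappa(1+t)\le1-c$ uniformly in $t\le\tau$. A Gaussian integral gives

$$W_t(\bar a_t^{k'})(v)\le(1-\kappa t)^{-1/2}\exp\Big\{\frac{\kappa v_-^2}{2(1-\kappa t)}\Big\}\le C\mathrm e^{(1-c)v_-^2/2}.$$

Hence

$$\sup_{t\le\tau}\ \sup_v\ \Phi(v+1)\,W_t(\bar a_t^{k'})(v)\le C.\tag{A.3.3}$$

*c) Variance:* Let $v=y\mathbf w^{\mathrm T}\boldsymbol\beta$. Then

$$\mathbb E[a_t(v)^{k'}\mid\mathbf x]=\sum_{y=\pm1}\Phi(yg)\,W_t(a_t^{k'})(yg').$$

This is at most $C$ when $|g-g'|\le1$, by (A.3.3), and at most $B^{k'}$ always. So $\mathbb E\,a_t(v)^{k'}\le C$ by (A.3.1). We also have $|\psi_l|\le Ca_t(v)(1+|w_l|+|v|)$ and $a_t^2\le B^{2-k}a_t^k$. Hölder's inequality now allows $V^2=CB^{2-k}$.

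*d) Mean:* Put $\tilde\omega=W_ta_t$. By Lemma 1,

$$\mathbb E\boldsymbol\psi(\boldsymbol\beta)=\mathbf H_{\boldsymbol\beta}(\boldsymbol\beta-\boldsymbol\beta^*)-\mathbb E[r(g')\,\mathbf x],$$

where $r(v)=\Phi(v)\tilde\omega(v)-\Phi(-v)\tilde\omega(-v)$ and

$$\mathbf H_{\boldsymbol\beta}=\mathbb E\Big[\frac{\Phi(g')-\Phi(g)}{g'-g}\,\{\tilde\omega(g')+\tilde\omega(-g')\}\,\mathbf x\mathbf x^{\mathrm T}\Big].$$

The quotient is read as $\varphi(g)$ when $g'=g$. For the weight (II.5), $\Phi\omega$ is even and $0\le\omega-\tilde\omega\le B^{1-k}W_t(\bar a_t^k)$. So (A.3.3) gives $\|r\|_\infty\le CB^{1-k}$, and we may take $b_n=CB^{1-k}$.

By monotonicity,

$$c\le\tilde\omega(0)\le\tilde\omega(g')+\tilde\omega(-g')\le\min(\mathrm e^{\alpha g'^2/2},2B).$$

The lower bound and (A.2.1) give $\mathbf H_{\boldsymbol\beta}\succeq c\mathbf I$. Since $\alpha<1$, the scalar factor in $\mathbf H_{\boldsymbol\beta}$ is at most $C$ when $|g-g'|\le1$, and it is at most $B$ always. So (A.3.1) gives $\mathbf H_{\boldsymbol\beta}\preceq C\mathbf I$.

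Lemma 2, applied to the second half of the sample, bounds the error by $C(B^{1-k/2}\sqrt\varepsilon+B^{1-k})\le C\varepsilon^\gamma$. □

### D. Proof of Theorem 2

*a) A testing bound:* For $k\le d/4$, there is a set of binary vectors of length $d$ and weight $k$ with pairwise Hamming distances above $k/2$ and log-cardinality at least $0.233\,k\log(d/k)$ [17, Lemma 4.10]. Take $k=s-2$ and $d=p-2$, and normalize the vectors. If there are fewer than four, use four coordinate vectors instead.

This gives a set $\mathcal V$ of $(s-2)$-sparse unit vectors at mutual distance at least $1/2$, with $|\mathcal V|\ge4$ and $\log|\mathcal V|\ge(s\log p)/26$. Let $P_{\mathbf v}$, $\mathbf v\in\mathcal V$, be laws of one observation in the model, whose targets have last $p-2$ coordinates $\delta\mathbf v$. Let $P_0$ be any law. By Fano's inequality, every test among the $P_{\mathbf v}$ has maximal error probability at least

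$$1-\frac{n\max_{\mathbf v}\chi^2(P_{\mathbf v}\|P_0)+\log2}{\log|\mathcal V|}.$$

This exceeds $1/3$ when the divergences are at most $\varepsilon/200$. Thus

$$\max_{\mathbf v}\chi^2(P_{\mathbf v}\|P_0)\le\varepsilon/200\quad\Longrightarrow\quad\mathfrak M\ge|\delta|/5.\tag{A.4.1}$$

*b) Construction:* Let $\omega$ be the weight of $L_h$, where $h\ge0$. Fix $b\in[\sqrt\tau/2,\sqrt\tau)$ and $A\ge1$. Let $f_-$ and $f_+$ be the symmetric triangular densities on $[-2/b,0]$ and $[0,2/b]$, and put

$$f(z)=(1-\zeta)\{\pi_0f_-(z)+(1-\pi_0)f_+(z)\}+\zeta\varphi_{A^2}(z-1/b).$$

The integral of $z\omega(bz)$ is negative against $f_-$ and positive against $f_+$. So for a small $\zeta=\zeta(A)>0$ we can choose $\pi_0\in[c,1-c]$ with

$$\int z\,\omega(bz)f(z)\,\mathrm dz=0,\qquad\int\mathrm e^{|z|}f(z)\,\mathrm dz\le C,$$

where $c,C$ do not depend on $A$ or $b$.

Let $D$ be continuous with $|D|\le f/2$. Under hypothesis $\mathbf v$, let $(z,\mathbf z')\in\mathbb R\times\mathbb R^{p-2}$ have density

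$$\{f(z)+D(z)\operatorname{sign}(\mathbf v^{\mathrm T}\mathbf z')\}\prod_l\varphi(z_l').$$

Let $y$ be an independent uniform sign, and set $\mathbf x=(1,yz,y\mathbf z')$. The reference law has $D=0$. It satisfies Assumption 1, and the density ratios lie in $[1/2,3/2]$. Hence all hypotheses satisfy Assumption 1, with $M$ independent of $A$ and $b$.

An observation is equivalent to $y$ together with $(z,\mathbf z')$ plus standard Gaussian noise. Since the sign function is bounded by one,

$$\chi^2(P_{\mathbf v}\|P_0)\le\int\frac{(W_1D)^2}{W_1f}.\tag{A.4.2}$$

*c) The targets:* Put $\boldsymbol\beta^\circ=(0,b,\mathbf 0)$ and $\varrho=\int\omega(bz)D(z)\,\mathrm dz$. Under hypothesis $\mathbf v$,

$$\nabla\mathcal R(\boldsymbol\beta^\circ)=(0,\,0,\,-\sqrt{2/\pi}\,\varrho\,\mathbf v).$$

The Hessian eigenvalues lie between two positive constants in a fixed neighborhood of $\boldsymbol\beta^\circ$. For $h>0$ this was shown in Appendix B.

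For $h=0$ take $A=1$. Write $\boldsymbol\beta=(\beta_1,\beta_2,\boldsymbol\beta')$ and $z^*=(1-y\beta_1-\boldsymbol\beta'^{\mathrm T}\mathbf z')/\beta_2$. Differentiating conditionally on $(y,\mathbf z')$ gives

$$\mathbf u^{\mathrm T}\nabla^2\mathcal R(\boldsymbol\beta)\mathbf u=\beta_2^{-1}\,\mathbb E\big[f_{\mathbf v}(z^*\mid\mathbf z')\,(u_1y+u_2z^*+\mathbf u'^{\mathrm T}\mathbf z')^2\big].$$

The conditional density $f_{\mathbf v}$ is bounded, and it is bounded below near $1/b$. The $L^2$ norm of $z^*-1/b$ is at most $C\|\boldsymbol\beta-\boldsymbol\beta^\circ\|$. At $z^*=1/b$, the squared factor has mean $u_1^2+u_2^2/b^2+\|\mathbf u'\|^2$. These facts and the Cauchy–Schwarz inequality give the claim.

For small $\varrho$, the minimizer is therefore unique and lies within $C|\varrho|$ of $\boldsymbol\beta^\circ$. By symmetry in $y$ and rotation invariance in $\mathbf z'$, it equals $\boldsymbol\beta^*=(0,b',\delta\mathbf v)$, with $b'$ and $\delta$ independent of $\mathbf v$. It satisfies Assumption 2. One gradient step from $\boldsymbol\beta^\circ$, followed by convexity, gives

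$$c\varrho^2\le\mathcal R(\boldsymbol\beta^\circ)-\mathcal R(\boldsymbol\beta^*)\le|\varrho|\,|\delta|.$$

So $\mathfrak M\ge c|\varrho|$ whenever $\varrho$ is small and (A.4.2) is at most $\varepsilon/200$. The choice $D=c\sqrt\varepsilon f$ proves (a).

*d) An oscillating perturbation:* For (b) and (c), take

$$D(z)=\frac\zeta2\,\varphi_{A^2}(z-1/b)\,\sin\frac{u(z-1/b)}A,\qquad u^2=(1+A^2)\log\frac{200}\varepsilon.$$

A Gaussian variable of variance $A^2$, observed with unit Gaussian noise, has posterior variance $A^2/(1+A^2)$. Its posterior characteristic function therefore gives

$$|W_1D|\le\exp\Big\{-\frac{u^2}{2(1+A^2)}\Big\}\,W_1f,$$

so (A.4.2) is at most $\varepsilon/200$.

Put $\rho=bA/\sqrt{h^2+b^2A^2}$. The identity $\mathbb E[\Phi(\lambda Z)\mathrm e^{\mathrm iuZ}]=\mathrm e^{-u^2/2}\Phi(\mathrm iu\lambda/\sqrt{1+\lambda^2})$, or its limit as $\lambda\to\infty$ when $h=0$, yields

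$$|\varrho|=\frac{\zeta\,\mathrm e^{-u^2/2}}{2\sqrt{2\pi}}\int_0^{\rho u}\mathrm e^{r^2/2}\,\mathrm dr\ \asymp\ \frac{\varepsilon^{\,h^2(1+A^2)/\{2(h^2+b^2A^2)\}}}{\sqrt{\log(1/\varepsilon)}}.$$

The implied constants may depend on $A$. This tends to zero, and for $h=0$ it proves (c). For $h>0$, the exponent tends to $h^2/(2\tau)$ as $A\to\infty$ and $b^2\uparrow\tau$. Fixing $A$ and $b$ according to $\eta$ proves (b). □

### E. Lower Bounds for Regular Links and Proof of Theorem 5

Fix $t\in(0,\tau)$ and a regular link $G$. Let $g$ have density $f(g)=\mathrm e^{-|g|}/2$, let $\mathrm P(y\mid g)=G(yg)$, and put $U=g+\sqrt tZ$. In the Hilbert space of square-integrable functions of $(y,U)$, define

$$S=\mathbb E[y\,m(yg)\mid y,U],\qquad\Delta(B)=\inf_{\|d\|_\infty\le B}\big\|S+\mathbb E[d(g)\mid y,U]\big\|_{L^2}.$$

Thus $\Delta(B)$ measures how well a change in the feature distribution can hide a change in the coefficients.

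*Lemma 3:* If $B\ge1$, $\delta>0$ and $\delta\Delta(B)+\delta^2B^2\le c\sqrt\varepsilon$ for a sufficiently small $c$, then $\mathfrak M\ge\delta/5$.

*Proof:* Choose $d$ within $\delta B^2$ of the infimum. Under hypothesis $\mathbf v$, let

$$\mathbf x=(1,\,g/\sqrt t,\,\mathbf x'),\qquad\mathbf x'\mid g\sim\mathrm N(\delta d(g)\mathbf v,\mathbf I),\qquad\boldsymbol\beta^*=(0,\sqrt t,\delta\mathbf v),$$

and draw $y$ from (II.3). Since $\delta B$ is small, both assumptions hold. Let $P_0$ correspond to $\delta=0$.

Put $z=\mathbf v^{\mathrm T}\mathbf x'$ and $Y=1+z^2+m(yg)^2$. The log-likelihood ratio of the clean observation is

$$\delta zd-\tfrac12\delta^2d^2+\log\frac{G(yg+\delta yz)}{G(yg)}=\delta z\{d+y\,m(yg)\}+O(\delta^2B^2Y).$$

The likelihood ratio therefore equals $1+\delta z\{d+y\,m(yg)\}$, up to an error of at most $C\delta^2B^2Y^2\mathrm e^{C\delta BY}$. By regularity, $Y$ has an exponential moment under $P_0$. So the error has $L^2$ norm at most $C\delta^2B^2$.

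The likelihood ratio of $(y,\mathbf w)$ is the conditional expectation of this ratio under $P_0$. Under $P_0$, the vector $\mathbf x'$ and its noise are independent of $(g,y,U)$, where $U=\sqrt t\,w_2$. Hence

$$\sqrt{\chi^2(P_{\mathbf v}\|P_0)}\le\delta\Delta(B)+C\delta^2B^2,$$

and (A.4.1) applies. □

Taking $t=\tau/2$, $B=1$ and $\delta=c\sqrt\varepsilon$ proves the bounds $\mathfrak M\ge c\sqrt\varepsilon$ in Theorems 3 and 4(a).

Next, for a square-integrable function $a(y,U)$, define

$$A_\pm=W_t\,a(\pm1,\cdot),\qquad Q=A_+-A_-,\qquad T=A_-+GQ.$$

Then $T(g)=\mathbb E[a\mid g]$ and $\langle a,S\rangle=\int fG'Q$. The dual formula for the distance to a convex set gives

$$\Delta(B)=\sup_{\|a\|_{L^2}\le1}\Big\{\int fG'Q-B\int f|T|\Big\}.\tag{A.5.1}$$

Let $p_\pm=W_t\{fG(\pm\,\cdot)\}$, so that $\|a\|_{L^2}^2=\sum_\pm\int a(\pm1,\cdot)^2p_\pm$. By the Cauchy–Schwarz inequality,

$$|A_\pm(u+\mathrm ir)|\le\|a\|_{L^2}\,\mathrm e^{r^2/(2t)}\Big(\int\frac{\varphi_t(u-v)^2}{p_\pm(v)}\,\mathrm dv\Big)^{1/2}.\tag{A.5.2}$$

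Since $p_\pm(v)\ge c\,\mathrm e^{-(|v|+1)^2/(2t)}$, the integral converges locally uniformly in $u$. Thus $A_\pm$ are entire.

*Proof of Theorem 5:* Take $t=\tau/2$. Suppose $a$ is orthogonal to $\mathbb E[d(g)\mid y,U]$ for every bounded $d$. Then $T=0$ on $\mathbb R$. If $Q\not\equiv0$, then $G=-A_-/Q$ is meromorphic, contrary to assumption. So $Q\equiv0$ and $\langle a,S\rangle=0$.

It follows that $S$ lies in the closure of these conditional expectations, that is, $\Delta(B)\to0$ as $B\to\infty$. Given any constant $A$, Lemma 3 then applies with $\delta=A\sqrt\varepsilon$, a large fixed $B$, and all small $\varepsilon$. □

### F. Proof of Theorem 4(b)

Take $G=\Phi$ and $t\in(\sqrt2,\tau)$. We first show that there is $\theta\in(0,1/2]$ such that, whenever $\|a\|_{L^2}\le1$,

$$\Big|\int f\varphi Q\Big|\le C\eta^\theta,\qquad\eta:=\int f|T|.\tag{A.6.1}$$

The left side is at most $\|S\|_{L^2}$, so we may assume $\eta<1$. The argument uses $\eta$ only as an upper bound on $\int f|T|$, so we may also assume $\eta>0$.

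*a) Growth:* The inequality $t^2>2$ is equivalent to $1/(2+t)<1-1/t$. Choose $\nu\in(0,1)$ and $\kappa$ with

$$\kappa_0:=\frac1{2\nu+t}<\kappa<1-\frac1t.$$

Since $f(g)\Phi(\pm g)\ge c\varphi_\nu(g)$, we have $p_\pm\ge c\varphi_{\nu+t}$. Evaluating (A.5.2) gives

$$|A_\pm(u+\mathrm ir)|\le C\exp\Big\{\frac{\kappa_0u^2}2+\frac{r^2}{2t}\Big\}.\tag{A.6.2}$$

*b) From the real axis to the imaginary axis:* The function $T=A_-+\Phi Q$ is entire, and $|T(z)|\le C\mathrm e^{C_1|z|^2}$ for a constant $C_1$. Put $F(z)=T(z)\mathrm e^{-2C_1z^2}$. Then

$$\int_{\mathbb R}|F|\le C\eta,\qquad|F(u+\mathrm ir)|\le C\mathrm e^{-C_1u^2+3C_1r^2}.$$

Shifting the contour in the Fourier integral gives

$$|\hat F(\xi)|\le C\min\{\eta,\mathrm e^{-\xi^2/(12C_1)}\}\le C\sqrt\eta\,\mathrm e^{-\xi^2/(24C_1)}.$$

By Fourier inversion, $|T(\mathrm ir)|\le|F(\mathrm ir)|\le C\sqrt\eta\,\mathrm e^{6C_1r^2}$. Hence $|T(\mathrm ir)|\le C$ for $|r|\le R$, where

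$$R^2=\frac{\log(1/\eta)}{12C_1}.$$

Now $\Phi(\mathrm ir)=\frac12+\frac{\mathrm i}{\sqrt{2\pi}}\int_0^r\mathrm e^{v^2/2}\mathrm dv$ has modulus at least $c\,\mathrm e^{r^2/2}/(1+|r|)$. Since $Q=(T-A_-)/\Phi$ on this axis,

$$|Q(\mathrm ir)|\le C(1+|r|)\,\mathrm e^{-(1-1/t)r^2/2},\qquad|r|\le R.\tag{A.6.3}$$

Set $\Psi(z)=Q(z)\mathrm e^{-\kappa z^2/2}/C_2$ for a large constant $C_2$. By (A.6.2), (A.6.3) and the choice of $\kappa$, there are constants $c_1,C_3>0$ with

$$|\Psi(z)|\le\mathrm e^{-c_1|z|^2}\ \text{ on }\ \mathbb R\cup[-\mathrm iR,\mathrm iR],\qquad|\Psi(z)|\le\mathrm e^{C_3|z|^2}\ \text{ on }\ \mathbb C.\tag{A.6.4}$$

*c) Decay on both axes forces $\Psi$ to be small:* A rotation followed by $z\mapsto(z/R)^2$ maps each quadrant of the disc $|z|<R$ onto the upper unit half-disc. In the new variable $\zeta=\rho\mathrm e^{\mathrm i\vartheta}$, the function $R^{-2}\log|\Psi|$ is subharmonic. It is at most $-c_1\rho$ on the diameter and at most $C_3$ throughout. Consider the bounded harmonic functions

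$$\begin{aligned}H_1&=\operatorname{Re}\zeta-\tfrac2\pi\operatorname{Im}(\zeta\log\zeta)=\rho\Big\{\big(1-\tfrac{2\vartheta}\pi\big)\cos\vartheta+\tfrac2\pi\log(1/\rho)\sin\vartheta\Big\},\\H_2&=\tfrac2\pi\arctan\frac{2\rho\sin\vartheta}{1-\rho^2}.\end{aligned}$$

On the diameter, $H_1=\rho$ and $H_2=0$. On the arc, $H_1\le1$ and $H_2=1$. The maximum principle gives

$$R^{-2}\log|\Psi|\le-c_1H_1+(C_3+c_1)H_2.$$

For $\rho\le1/2$ we have $H_2\le2\rho\sin\vartheta$. Fix $\rho_0\le1/2$ with $\frac{2c_1}\pi\log(1/\rho_0)\ge2C_3+3c_1$. At $\rho=\rho_0$,

$$R^{-2}\log|\Psi|\le-c_1\rho_0\Big\{\big(1-\tfrac{2\vartheta}\pi\big)\cos\vartheta+\sin\vartheta\Big\}\le-\frac{c_1\rho_0}2.$$

Thus $|\Psi|\le\mathrm e^{-c_1\rho_0R^2/2}$ on the circle $|z|^2=\rho_0R^2$, and hence inside it. By (A.6.4), the same bound holds on the rest of the real axis. So $\sup_{\mathbb R}|\Psi|\le\eta^\theta$, with $\theta=\min\{1/2,\ c_1\rho_0/(24C_1)\}$. Since $\kappa<1$, we have $\varphi|Q|\le C|\Psi|$ on $\mathbb R$, and (A.6.1) follows.

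*d) Conclusion:* By (A.5.1) and (A.6.1), for $B\ge1$,

$$\Delta(B)\le\sup_{\eta\ge0}(C\eta^\theta-B\eta)\le CB^{-\theta}.$$

Take $B=\varepsilon^{-1/8}$ and $\delta=c\,\varepsilon^{1/2-\theta/8}$. Then $\delta\Delta(B)\le Cc\sqrt\varepsilon$ and $\delta^2B^2\le c^2\sqrt\varepsilon$. For small $c$, Lemma 3 gives $\mathfrak M\ge\delta/5$. This proves the claim with $\gamma=1/2-\theta/8$. □
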